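# Safety and Confluence of Clique Rules for Treewidth Pre-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard pre-processing rules for treewidth are *clique rules*: they remove some vertices and turn the boundary of the removed part into a clique. We determine which clique rules are safe in every graph to which they apply. Given a large enough lower bound on the treewidth, a rule is safe exactly when its boundary is a minimum cover of a bramble in the subgraph being replaced. In particular, a vertex whose degree does not exceed the lower bound can be eliminated whenever the edges missing among its neighbours form disjoint stars, and no weaker condition on the neighbourhood suffices. Recognising safe clique rules is coNP-complete. We further show that the order of application is irrelevant: for given bounds on the width of a rule and on the number of vertices it removes, the safe clique rules reduce each graph to a unique graph, up to isomorphism. This graph can be computed in polynomial time if the number of vertices removed per step is bounded by a constant, or if that number is unrestricted and the width is bounded by a constant.

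## 1 Introduction

Exact inference in a probabilistic network commonly starts by triangulating the network's moralised graph, and its cost grows exponentially with the largest clique created. Minimising the size of this clique amounts to computing the *treewidth* of the graph, which is NP-hard [1]. It therefore pays to shrink the graph first.

Bodlaender, Koster, van den Eijkhof and van der Gaag [2], extending work of Arnborg and Proskurowski [3], proposed the *simplicial vertex*, *almost simplicial vertex*, *buddy* and *cube rules* for this purpose. Each of these rules removes a few vertices and turns their neighbours into a clique. Their safety rests on one argument: the reduced graph is a minor of the original one. The same argument underlies the later rules for weighted treewidth [4], the clique-minor criterion for safe separators [5] that is used in exact solvers [6], and Jansen's rule for eliminating independent sets [7]. The method of [2], moreover, executes whichever applicable rule it finds first. Two questions thus arise. Which rules of this form are safe, with or without a minor? And can one choice of rule spoil later reductions?

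In this paper, we answer both questions. We characterise the clique rules that are safe in every host graph, and we show that this property can be tested on a single host. The characterisation goes beyond minors already for rules that remove one vertex, where it gives the best possible extension of the almost simplicial vertex rule. We then prove that the safe clique rules of width at most $\ell$ that remove at most $r$ vertices lead to a unique irreducible graph, for all $\ell$ and $r$. By a different argument, we obtain the same uniqueness for eliminations that need not create a single clique, provided that their result is a rooted minor.

The sufficiency of our condition follows from a linking argument found in proofs of the treewidth duality theorem [8, 9]. Korhonen and Lokshtanov [10] use a related argument for separators that are linked into cliques. To our knowledge, the necessity of the condition, the classification of single-vertex rules and the uniqueness theorems are new. Confluence of reduction rules has been studied for other problems, such as directed feedback vertex set [11].

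We do not address rules that inspect the rest of the graph, such as the connectivity test in [12]. Nor do we address rules designed for a fixed bound on the treewidth, such as those of Sanders [13], which may overlap with small instances of ours. Our results are theoretical, and we report no experiments.

Section 2 collects the notions that we need. Section 3 characterises the safe clique rules, and Section 4 deals with the order of their application. In Section 5, we turn the results into an algorithm. Section 6 lists some remaining questions.

## 2 Definitions

Graphs are finite, simple and undirected. For a set $I$ of vertices of a graph $G$, we write $N_G(I)$, or $N(I)$, for the set of vertices outside $I$ that have a neighbour in $I$. The graph $G+K(X)$ is obtained from $G$ by turning $X$ into a clique.

A *triangulation* of $G$ is a supergraph on the same vertices without chordless cycles of length at least four. Its width is its largest clique size minus one. The *treewidth* $\tau(G)$ is the least width of a triangulation of $G$; the empty graph has treewidth $-1$. To *eliminate* a vertex is to turn its neighbours into a clique and remove it. We use the following standard facts (see for example [14, 7]).

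- Taking a minor does not increase the treewidth.
- If the common vertices of two graphs form a clique in both, then the treewidth of their union is the larger of their treewidths.
- $\tau(G)$ is the minimum, over all orders of eliminating the vertices, of the largest degree of a vertex at the moment of its elimination. For every clique, some optimal order ends with that clique.

A vertex set is *connected* if it is non-empty and induces a connected subgraph. Two connected sets *touch* if their union is connected. A *bramble* is a family of pairwise touching connected sets. A set *covers* a bramble if it meets every member, and the *order* of the bramble is the least size of a cover. Seymour and Thomas [8] proved that the largest order of a bramble of $G$ equals $\tau(G)+1$. We also use that every bramble of a triangulated graph is covered by a clique, by the Helly property for subtrees of a junction tree.

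A set $X$ has a *rooted clique minor* in a graph if there are disjoint, pairwise touching connected sets $B_x\ni x$, for $x\in X$. These sets form a bramble of which $X$ is a minimum cover.

The following observations are known; compare [9] and [15].

**Lemma 1** *Let $\mathcal B$ be a bramble of a graph $A$.*

1. *If $X$ is a minimum cover and $Y$ is any cover of $\mathcal B$, then $A$ contains disjoint paths, one starting at each vertex of $X$, that each meet $Y$ exactly in their last vertex.*
2. *Let $L$ cover $\mathcal B$, and let $H$ be a graph on $L$ that contains $A[L]$ and in which $N_A(V(A)\setminus L)$ is a clique. If a connected set $B$ of $A$ meets $L$, then $B\cap L$ is connected in $H$. The sets $B\cap L$ with $B\in\mathcal B$ form a bramble of $H$, every cover of which covers $\mathcal B$.*

**Proof.** Every member of $\mathcal B$ contains a path from $X$ to $Y$. A set that meets all such paths thus covers $\mathcal B$ and has at least $|X|$ vertices. Menger's theorem gives the first property.

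For the second, a path that leaves $L$ and returns to it can be shortened through the clique. So $B\cap L$ is connected. Applying this to the union of two members shows that their intersections with $L$ touch. The statement about covers is immediate. □

## 3 Safe clique rules

A *pattern* is a pair $(A,X)$ of a graph $A$ and a *boundary* $X\subseteq V(A)$. Its *interior* is $I=V(A)\setminus X$, and its *width* is $\tau(A+K(X))$. The pattern *occurs* in $G$ if $A$ is a subgraph of $G$ that contains all edges of $G$ with an endpoint in $I$. The associated *clique rule* replaces $G$ by
$$G'=(G-I)+K(X).$$

Following [2], a lower bound $low$ on the treewidth of the original graph is kept during the reduction. For an integer $\ell\ge0$, we call the rule *safe at level $\ell$* if
$$\max(\tau(G),\ell)=\max(\tau(G'),\ell)$$
for every graph $G$ in which the pattern occurs. A rule that raises $low$ and is safe in the sense of [2] is safe at the level of the new value.

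We call a pattern *braced* if $X$ is a minimum cover of some bramble of $A$. The *test graph* $A^{(m)}$ is obtained from $A$ by adding $m$ vertices that are adjacent to each other and to all of $X$. The rule turns $A^{(m)}$ into a complete graph on $|X|+m$ vertices.

**Theorem 1** *Let $(A,X)$ be a pattern with $d$ boundary vertices, $r$ interior vertices and width $w$. The following are equivalent:*

- *(a) the clique rule is safe at some level;*
- *(b) $\tau(A^{(m)})\ge d+m-1$ for some $m>r$;*
- *(c) the pattern is braced;*
- *(d) $X$ has a rooted clique minor in every triangulation of $A$;*
- *(e) the clique rule never increases the treewidth.*

*If these properties hold, then the inequality in (b) holds for every $m$, and the rule is safe at level $\ell$ if and only if $w\le\max(\ell,d-1)$.*

**Proof.** (a)⇒(b). Let the rule be safe at level $\ell$. Apply it to $A^{(m)}$, for some $m>r$ with $d+m-1>\ell$. The result has treewidth $d+m-1$, and hence so has $A^{(m)}$.

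(b)⇒(c). Let $Z$ be the set of added vertices, and let $\mathcal B^*$ be a bramble of $A^{(m)}$ of order at least $d+m$. The members that avoid $Z$ form a bramble $\mathcal B$ of $A$. Any cover of $\mathcal B$, together with $Z$, covers $\mathcal B^*$. So $\mathcal B$ has order at least $d$.

Suppose that some $B\in\mathcal B$ avoids $X$. Then $B$ and all its neighbours lie in $V(A)$. As every member of $\mathcal B^*$ touches $B$, the set $V(A)$ covers $\mathcal B^*$. This is impossible, since $|V(A)|=d+r<d+m$. So $X$ covers $\mathcal B$, and it is a minimum cover.

(c)⇒(d). In a triangulation of $A$, some clique $Q$ covers the bramble. Lemma 1(1) gives disjoint paths from the vertices of $X$ to $Q$. These paths pairwise touch in the triangulation.

(d)⇒(e). Let $H$ be an optimal triangulation of $G$. Then $H[V(A)]$ is a triangulation of $A$. Contract each set of a rooted clique minor in $H[V(A)]$ into its vertex from $X$, and delete the rest of $I$. The resulting minor of $H$ contains $G'$, so $\tau(G')\le\tau(G)$.

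(e)⇒(a). The graph $G$ is contained in the union of $G'$ and $A+K(X)$, which share the clique $X$. Therefore,
$$d-1\le\tau(G')\le\tau(G)\le\max(\tau(G'),w).$$
The rule is thus safe at level $\ell$ whenever $w\le\max(\ell,d-1)$.

Conversely, safety at level $\ell$ for the host $G=A+K(X)$ gives $w\le\max(\ell,d-1)$. Finally, (e) applied to $A^{(m)}$ gives the inequality in (b) for every $m$. □

By the theorem, the single graph $A^{(r+1)}$ decides whether a pattern is braced. It contains $A$ as an induced subgraph, so a pattern that is not braced cannot be rescued by forbidding additional edges within its boundary.

An occurrence of a braced pattern proves that the treewidth is at least $d-1$, and $low$ can be raised to this value. Nothing is lost, therefore, by stating all safe clique rules in the following form.

**Reduction Rule 1: Bramble rule**
Let $(A,X)$ be a braced pattern that occurs in the graph.
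If its width is at most $low$, then
 remove its interior;
 turn $X$ into a clique.

For one family of patterns, the condition takes a simple form.

**Lemma 2** *Let the interior of $(A,X)$ be a clique of $r\ge1$ vertices, each adjacent to all $d$ vertices of $X$. The pattern is braced if and only if $\tau(A[X])\ge d-r-1$.*

**Proof.** If the pattern is braced, then $\tau(A)\ge d-1$, and deleting $r$ vertices lowers the treewidth by at most $r$.

Conversely, suppose that the inequality holds. Every triangulation of $A$ then has a clique $Q\subseteq X$ of at least $d-r$ vertices. Pair each vertex of $X\setminus Q$ with an interior vertex of its own. These pairs and the singletons from $Q$ form a rooted clique minor, and Theorem 1 applies. □

A *star forest* is a graph whose components are stars, where a single vertex counts as a star. Equivalently, it has no triangle and no path of three edges as a subgraph.

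**Theorem 2** *Let a pattern consist of one interior vertex and its $d$ neighbours. Its clique rule is safe at level $\ell$ if and only if $d\le\ell$ and the non-adjacent pairs of neighbours form a star forest.*

**Proof.** The width of the pattern is $d$. By Theorem 1 and Lemma 2, it remains to show that $\tau(A[X])\ge d-2$ if and only if the missing edges form a star forest.

Removing a triangle, or a path of three edges, from the complete graph on $d$ vertices leaves a triangulated graph with largest clique size $d-2$. If the missing edges do not form a star forest, we thus have $\tau(A[X])\le d-3$.

Now let them form a star forest. A triangulation of $A[X]$ cannot miss edges from two different stars, as their four endpoints would induce a chordless cycle. All edges that it misses therefore share a vertex, and the other vertices form a clique. Hence $\tau(A[X])\ge d-2$. □

**Reduction Rule 1a: Star forest rule**
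Let $v$ be a vertex for which the edges missing among its neighbours form a star forest.
If the degree of $v$ is at most $low$, then
 eliminate $v$.

The almost simplicial vertex rule is the case of a single star. The smallest further case is a vertex whose neighbours induce a cycle of length four.

The new rule can succeed where rooted clique minors are of no use. Suppose that a pattern with a non-empty interior and a rooted clique minor occurs in a 4-connected planar graph $G$. A component of $G-V(A)$ would have at least four neighbours in $X$, and would thus complete a $K_5$ minor. So the pattern contains all vertices of $G$, and $|X|\le4$.

Now consider a *bipyramid*, that is, a cycle of length at least four with two non-adjacent vertices joined to the whole cycle. It is 4-connected and planar. With $low=4$, the star forest rule shortens the cycle step by step until $K_5$ remains, and then reduces $K_5$ to the empty graph.

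Unless NP = coNP, no other kind of short, efficiently checkable certificate accounts for all safe clique rules either.

**Corollary 1** *Deciding whether the clique rule of a given pattern is safe at some level is coNP-complete.*

**Proof.** A triangulation of $A^{(r+1)}$ of width less than $d+r$ certifies a negative answer. For hardness, take a graph $H$ on $d$ vertices and an integer $0\le k\le d-2$. The pattern of Lemma 2 with $A[X]=H$ and $r=d-1-k$ is braced if and only if $\tau(H)\ge k$. Deciding the latter is coNP-hard [1]. □

## 4 The order of reduction

A set $I\subseteq V(G)$ is *$\ell$-removable* if the pattern $(G[I\cup N(I)],N(I))$ is braced and has width at most $\ell$. We write
$$G\ominus I=(G-I)+K(N(I)).$$
The empty set is always removable. Every application of the bramble rule has this form.

**Lemma 3** *If a braced pattern $(A,X)$ with interior $I$ and width at most $\ell$ occurs in $G$, then $I$ is $\ell$-removable and the clique rule yields $G\ominus I$.*

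**Proof.** Suppose that $x\in X$ has no neighbour in $I$. Since $X$ is a minimum cover, some member of the bramble meets $X$ in $x$ only. Being connected, this member is $\{x\}$. So $x$ and its neighbours in $A$ cover the bramble. As they all lie in $X$, the vertex $x$ is adjacent to the rest of $X$.

The members that avoid $x$ show that $(A-x,X\setminus\{x\})$ is braced. This pattern has no larger width and has the same effect on $G$. By repetition we reach $X=N(I)$. Adding the remaining edges of $G[X]$ affects neither the bramble nor the width. □

The next lemma shows that any two removals can be reconciled by one further removal on each side.

**Lemma 4** *Let $I_1$ and $I_2$ be $\ell$-removable in $G$, and let $G_i=G\ominus I_i$. There are $\ell$-removable sets $J_1\subseteq I_1\setminus I_2$ in $G_2$ and $J_2\subseteq I_2\setminus I_1$ in $G_1$ such that $G_2\ominus J_1$ and $G_1\ominus J_2$ are isomorphic.*

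**Proof.** Let $X_i=N(I_i)$, $A_i=G[I_i\cup X_i]$ and $O_i=V(G)\setminus V(A_i)$. Let $\mathcal B_i$ be a bramble of $A_i$ with minimum cover $X_i$. There are no edges between $I_i$ and $O_i$. We name the nine intersections as follows.

| | $I_2$ | $X_2$ | $O_2$ |
|---|---|---|---|
| $I_1$ | $M$ | $S_2$ | $R_1$ |
| $X_1$ | $S_1$ | $C$ | $P_1$ |
| $O_1$ | $R_2$ | $P_2$ | $O$ |

In $A_1$, the set $S_2\cup C$ separates $M\cup S_1$ from $R_1\cup P_1$. We distinguish two cases.

*Case 1: $\mathcal B_1$ has a member inside $O_2$, and $\mathcal B_2$ has a member inside $O_1$.*

No member of $\mathcal B_1$ lies inside $I_2$, as it would not touch the member inside $O_2$. Every member that meets $S_1$ therefore meets $S_2\cup C$. So
$$Y=S_2\cup C\cup P_1$$
covers $\mathcal B_1$, which gives $|S_1|\le|S_2|$. By symmetry $|S_1|=|S_2|$, and $Y$ is a minimum cover.

Let $F_1=G_2[R_1\cup Y]$. The pattern $(F_1,Y)$ occurs in $G_2$. Since $S_2\cup C$ is a clique of $G_2$, Lemma 1(2) with $L=R_1\cup Y$ shows that it is braced.

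To bound its width, take the paths from $X_1$ to $Y$ given by Lemma 1(1). Each vertex of $Y$ is the end of one of them. The paths that start in $C\cup P_1$ are single vertices, and those that start in $S_1$ stay in $I_2$ until they end in $S_2$. Contracting the paths in $A_1+K(X_1)$ shows that $F_1+K(Y)$ is a minor of that graph. The width of $(F_1,Y)$ is thus at most $\ell$.

By Lemma 3, $J_1=R_1$ is $\ell$-removable in $G_2$. The graph $G_2\ominus J_1$ arises from $G-(I_1\cup I_2)$ by adding a set $S$ of $|S_2|$ vertices and turning $S\cup C\cup P_1$ and $S\cup C\cup P_2$ into cliques. Symmetrically, $J_2=R_2$ is $\ell$-removable in $G_1$, and $G_1\ominus J_2$ has the same description with $|S|=|S_1|$. The two graphs are isomorphic.

*Case 2: otherwise.* By symmetry, we may assume that no member of $\mathcal B_1$ lies inside $O_2$.

Every member of $\mathcal B_1$ that meets $P_1$ now meets $S_2\cup C$. So $S_1\cup C\cup S_2$ covers $\mathcal B_1$. Let
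$$X=P_1\cup C\cup P_2,\qquad J_1=S_2\cup R_1,\qquad J_2=S_1\cup R_2,$$
and let $F_1=G_2[J_1\cup X]$ and $F_2=G_1[J_2\cup X]$. The patterns $(F_1,X)$ and $(F_2,X)$ occur in $G_2$ and $G_1$, respectively. Both clique rules yield $(G-(I_1\cup I_2))+K(X)$. By Lemma 3, it suffices to show that both patterns are braced and have width at most $\ell$. We establish one property for each pattern, and then transfer it to the other.

*The pattern $(F_1,X)$ is braced.* Take the paths from $X_1$ to $S_1\cup C\cup S_2$ given by Lemma 1(1). Those that start in $P_1$ avoid $C$, and stay in $R_1\cup P_1$ until they end in $S_2$. Together with the singletons from $C\cup P_2$, they are disjoint connected sets of $F_1$, one for each vertex of $X$. All of them meet $X_2$, which is a clique of $F_1$. They thus form a rooted clique minor.

*The pattern $(F_2,X)$ has width at most $\ell$.* Let $H$ be a triangulation of $A_2+K(X_2)$ of width at most $\ell$, and let
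$$L=V(A_1)\cap V(A_2)=M\cup S_1\cup C\cup S_2.$$
By Lemma 1(2), the sets $B\cap L$ with $B\in\mathcal B_1$ form a bramble of the triangulated graph $H[L]$. So some clique $Q\subseteq L$ of $H$ covers $\mathcal B_1$.

Take disjoint paths in $A_1$ from the vertices of $X_1$ to $Q$, and let $D_x$ be the intersection of $L$ with the path that starts at $x$. By Lemma 1(2), $D_x$ is connected in $H$. It contains $x$ if $x\in S_1\cup C$, and it meets $X_2$ if $x\in P_1$. In $H$, contract each $D_x$ to a vertex named $x$, and delete the rest of $L$. The resulting minor has vertex set $V(F_2)$ and contains

- all edges within $X_1$, since each $D_x$ meets $Q$;
- all edges between $P_1$ and $P_2$, since $X_2$ is a clique of $H$;
- all edges of $A_2+K(X_2)$ within $S_1\cup C\cup R_2\cup P_2$.

As $P_1$ has no neighbours in $R_2$, these include all edges of $F_2+K(X)$. So $\tau(F_2+K(X))\le\ell$.

*The transfer.* Let $F=G[I_1\cup I_2\cup X]$, with boundary $X$. The patterns $(A_1,X_1)$ and $(A_2,X_2)$ occur in $F+K(X)$, and their rules yield $F_2+K(X)$ and $F_1+K(X)$, respectively. Both rules are safe at level $\ell$, so
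$$\max(\tau(F_1+K(X)),\ell)=\max(\tau(F_2+K(X)),\ell)=\ell.$$
Hence $(F_1,X)$ has width at most $\ell$. Applying the same two rules to the test graph $F^{(m)}$ gives
$$\max(\tau(F_1^{(m)}),\ell)=\max(\tau(F_2^{(m)}),\ell).$$
As $(F_1,X)$ is braced, the left-hand side is at least $|X|+m-1$. For large $m$, it follows that $\tau(F_2^{(m)})\ge|X|+m-1$. By Theorem 1, $(F_2,X)$ is braced. □

Let $r$ be a positive integer or $\infty$. An *$(\ell,r)$-step* replaces $G$ by $G\ominus I$, for a non-empty $\ell$-removable set $I$ of at most $r$ vertices.

**Theorem 3** *For every graph $G$ and all $\ell$ and $r$, all maximal sequences of $(\ell,r)$-steps from $G$ end in isomorphic graphs.*

**Proof.** We use induction on $|V(G)|$. Let two maximal sequences begin with steps to $G_1$ and $G_2$. By Lemma 4, these graphs reach isomorphic graphs in at most one $(\ell,r)$-step each. Some maximal sequences from $G_1$ and $G_2$ therefore end in isomorphic graphs. By the induction hypothesis for $G_1$ and $G_2$, all of them do. □

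We call this final graph the *$(\ell,r)$-residue* of $G$. Any graph obtained from $G$ by $(\ell,r)$-steps has the same residue as $G$. In particular, no choice of such steps gives a smaller graph than greedy reduction does.

Rules such as Jansen's [7] eliminate several vertices with different neighbourhoods at once, and need not be clique rules. We show that uniqueness also holds for eliminations of this kind if they are justified by a rooted minor.

For $U\subseteq V=V(G)$, let $G\langle U\rangle$ be the result of eliminating $V\setminus U$. Two vertices are adjacent in $G\langle U\rangle$ exactly if $G$ has a path between them with no inner vertex in $U$; we say that this path *witnesses* the edge. Replacing $G$ by $G\langle U\rangle$ is an *$(\ell,r)$-minor step* if $1\le|V\setminus U|\le r$ and

- (M1) the vertices of $V\setminus U$ can be eliminated in some order with all degrees at most $\ell$;
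- (M2) $G$ has disjoint connected sets $B_u\ni u$, for $u\in U$, such that $B_u$ and $B_{u'}$ touch whenever $u$ and $u'$ are adjacent in $G\langle U\rangle$.

Such a step preserves $\max(\tau(G),\ell)$. For $r=1$, the minor steps are the eliminations of simplicial and almost simplicial vertices of degree at most $\ell$. The proof below adapts the usual argument for the uniqueness of the core of a graph [16].

**Theorem 4** *For every graph $G$ and all $\ell$ and $r$, all maximal sequences of $(\ell,r)$-minor steps from $G$ end in isomorphic graphs.*

**Proof.** We repeatedly use the following property:

$(*)$ if $B$ is connected in $G$, then $B\cap Y$ is empty or connected in $G\langle Y\rangle$.

Call a partial map $h\colon V\to V$ *monotone* if the preimage of every connected set is empty or connected. Compositions of monotone maps are monotone. A set $U$ satisfies (M2) if and only if some monotone map has image $U$ and is the identity on $U$. Indeed, the map that sends each $B_u$ to $u$ is monotone by $(*)$. Conversely, given $h$, let $B_u=h^{-1}(u)$; the preimage of a path that witnesses an edge $\{u,u'\}$ is then $B_u\cup B_{u'}$.

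Consider minor steps to $G\langle U\rangle$ and $G\langle W\rangle$, with associated maps $f$ and $g$. As there are finitely many partial maps, we can choose $k\ge1$ such that $(fg)^k$ and $(gf)^k$ are both idempotent. Their images $U^*\subseteq U$ and $W^*\subseteq W$ contain $U\cap W$. So $U\setminus U^*$ and $W\setminus W^*$ have at most $r$ vertices each. An idempotent map is the identity on its image. Hence $U^*$ satisfies (M2) in $G$ and, by $(*)$, in $G\langle U\rangle$. Likewise, $W^*$ satisfies (M2) in $G\langle W\rangle$.

To verify (M1), write $Y\succeq Y'$ if $Y'\subseteq Y$ and $Y\setminus Y'$ can be eliminated from $G\langle Y\rangle$ with all degrees at most $\ell$. This relation is transitive. We claim that $Y\succeq Y'$ implies $h(Y)\succeq h(Y')$ for every monotone $h$.

It suffices to consider $Y'=Y\setminus\{y\}$, with $h(y)$ defined and not in $h(Y')$. Let $z$ be a neighbour of $h(y)$ in $G\langle h(Y)\rangle$. The preimage of a witnessing path meets $Y$ exactly in $y$ and in the non-empty set $Y\cap h^{-1}(z)$. By $(*)$, this set contains a neighbour of $y$ in $G\langle Y\rangle$. The degree of $h(y)$ is therefore at most that of $y$, which proves the claim.

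From $V\succeq g(V)$ and $V\succeq f(V)$, we now obtain
$$U=f(V)\succeq fg(V)\succeq fgf(V)\succeq\cdots\succeq U^*,$$
and similarly $W\succeq W^*$.

Finally, $(fg)^k$ is the identity on $U^*$ and $g(fg)^k=(gf)^kg$. So $g$ maps $U^*$ injectively into $W^*$. By symmetry the two sets have equal size, and this map is a bijection. If $g(u)$ and $g(u')$ are adjacent in $G\langle W^*\rangle$, then the preimage of a witnessing path meets $U^*$ in $\{u,u'\}$. By $(*)$, $u$ and $u'$ are adjacent in $G\langle U^*\rangle$. By symmetry the two graphs have equally many edges, so they are isomorphic.

Thus $G\langle U\rangle$ and $G\langle W\rangle$ reach isomorphic graphs in at most one minor step each. The induction of Theorem 3 completes the proof. □

## 5 Computational method

The bramble rule fits into the scheme of reduction and reversal from [2]. Let $G$ be an undirected graph on $n$ vertices, such as the moralised graph of a network, and let $r$ be a positive integer or $\infty$.

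1. Initialise $low$ at a non-negative lower bound for $\tau(G)$.
2. As long as possible, perform either of the following actions:
   - remove a simplicial vertex, and raise $low$ to its degree if that is larger;
   - perform a $(low,r)$-step.
3. Triangulate the remaining graph.
4. Go through the removals in reverse order. For each, with pattern $(A,X)$, attach an optimal triangulation of $A+K(X)$ along the clique $X$.

By Theorem 1, the maximum of $low$ and the treewidth of the current graph equals $\tau(G)$ throughout step 2. Every triangulation attached in step 4 has width at most $low$. If step 3 is carried out optimally, the method therefore returns an optimal triangulation of $G$.

**Theorem 5** *Given $G$, $r$ and the initial value of $low$, every execution of step 2 ends with the same value $\ell$ of $low$ and with the $(\ell,r)$-residue of $G$. Step 2 can be implemented in time $n^{O(r)}$ if $r$ is finite, and in time $n^{O(\ell+1)}$ if $r=\infty$.*

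**Proof.** An execution that ends with $low=\ell$ is a maximal sequence of $(\ell,r)$-steps. It ends in the $(\ell,r)$-residue, which thus has no simplicial vertex.

Suppose that another execution raises $low$ above $\ell$. Just before it first does so, it has reached, by $(\ell,r)$-steps, a graph with a simplicial vertex $v$ of degree more than $\ell$. An $\ell$-removable set cannot contain $v$ or a neighbour of $v$, as its pattern would then contain a clique of at least $\ell+2$ vertices. So $v$ survives all further $(\ell,r)$-steps with its neighbourhood unchanged. By Theorem 3, the residue has a simplicial vertex, which is a contradiction. The first statement follows.

There are at most $n$ removals, so it remains to find a removable set within the stated time.

For finite $r$, we try all non-empty sets $I$ of size $s\le r$. Let $(A,X)$ be the pattern of $I$, with $d=|X|$. Its width is found by trying the $s!$ orders of $I$, followed by $X$. The test graph $A^{(s+1)}$ has $d+2s+1$ vertices. Its treewidth is less than $d+s$ if and only if some $s+1$ vertices can be eliminated in turn with degrees less than $d+s$, since only $d+s$ vertices then remain. This can be checked in time $n^{O(r)}$.

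For $r=\infty$, we try all sets $X$ of size $d\le low+1$. Let $I$ be the union of the components $D$ of $G-X$ with
$$\tau(G[D\cup X]+K(X))\le low,$$
where $G$ now denotes the current graph. These components are found in time $n^{O(\ell+1)}$ by the algorithm of [1]. Let $A=G[I\cup X]$ and $s=|I|$. The pattern $(A,X)$ has width at most $low$. Every $low$-removable set with neighbourhood $X$ is contained in $I$, and its bramble shows that $(A,X)$ is braced. By Lemma 3, it therefore suffices to test whether $I$ is non-empty and $(A,X)$ is braced. For $d=0$ the pattern is braced, so assume that $d\ge1$.

We need only consider elimination orders of $A^{(s+1)}$ that end with the added vertices. These have degree at most $s<d+s$ when eliminated. For $v\in V(A)$, let $D_v$ be the component that contains $v$ in the subgraph induced by $v$ and its predecessors. The degree of $v$ at its elimination is the number of neighbours of $D_v$ in the test graph. This number is less than $|V(A)|=d+s$ if $D_v$ avoids $X$, and it equals $|N_A(D_v)|+s+1$ otherwise. By Theorem 1, the pattern fails to be braced exactly if some order has $|N_A(D_v)|\le d-2$ for every $D_v$ that meets $X$.

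This is decided by dynamic programming in the style of [1]. Call a connected set $D$ of $A$ *weak* if

- $D$ avoids $X$; or
- $|N_A(D)|\le d-2$ and, for some $v\in D$, all components of $A[D]-v$ are weak.

Taking $v$ to be the last vertex of $D$ in the order, we see that the required order exists if and only if all components of $A$ are weak. A connected set $D$ is a component of $A-N_A(D)$, so only $n^{O(\ell+1)}$ connected sets have at most $d-2$ neighbours. Evaluating these by increasing size gives the stated bound. □

## 6 Conclusions and further research

A clique rule does not need a minor in order to be safe. It is necessary and sufficient, for a large enough value of $low$, that the boundary has a rooted clique minor in each triangulation of the pattern separately. For a single vertex, this extends the almost simplicial vertex rule from one star of missing edges to any number of disjoint stars. Within given bounds on width and size, the safe clique rules never obstruct one another, and an implementation can apply them in whichever order is cheapest.

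The star forest condition can be tested in time quadratic in the degree of a vertex, given an adjacency matrix. How often it helps on real-life networks remains to be measured.

Theorems 3 and 4 concern two different families of steps, and we have not shown that uniqueness persists when the two are mixed. More generally, it is open which simultaneous eliminations are safe in every host graph, and whether these are confluent. It is also natural to ask whether the $(\ell,\infty)$-residue can be computed in time $f(\ell)\,n^{O(1)}$.
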